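# LOW-STRETCH-BASIS PRECONDITIONERS FOR MATRICES WITH TWO NONZEROS PER COLUMN

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends low-stretch spanning trees from graphs to all real or complex $n$-by-$m$ matrices $U$ with at most two nonzeros per column. The stretch of a column in a basis of columns is the sum of the $p$th powers of the moduli of its coefficients. We prove that for every fixed $p\ge1$ there exists a random basis in which every column has expected stretch $(\log n)^{O(\log\log n)}$. For $p=1$ the bound is $\log^{O(1)}n$. The nonzeros are arbitrary.

Consequently, $UU^*$ has a basis preconditioner with condition number $m(\log n)^{O(\log\log n)}$. For Hermitian diagonally-dominant matrices we obtain $O(m\log m\log\log m)$, where the bound for maximum-weight bases is $4mn$.

We also give an $O(m\log m)$ construction with the weaker expected average stretch $\exp(O(\sqrt{\log m\log\log m}))$. Given $U$ of full row rank, it yields a randomized solver for $UU^*x=b$ that uses $m\log^{O(1)}m\,\log(1/\epsilon)$ exact-arithmetic operations, independently of the entries and of the condition number.

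## 1. Introduction

This paper studies how well a matrix $A=UU^*$ can be preconditioned by a basis of the columns of $U$, when each column has at most two nonzeros. Such matrices $A$ are said to have factor width two [6]. They include graph Laplacians, Hermitian diagonally-dominant matrices, and the normal matrices of flow problems with gains and losses. A basis of $U$ consists of trees, each with at most one additional column [23], so the preconditioner is easy to factor. The difficulty lies in choosing the basis.

Boman, Chen, Hendrickson, and Toledo [5] analyzed Vaidya's choice, the maximum-weight basis, for real columns whose two nonzeros have equal magnitude. They bounded the condition number by $4mn$. Volume arguments give a bound of order $mn$ for every matrix [4]. For Laplacians one can do far better. Boman and Hendrickson [7] observed that the low-stretch spanning trees of Alon et al. [3] have condition number $m^{1+o(1)}$. Later constructions reduced the average stretch to a polylogarithm [12] and then to $O(\log n\log\log n)$ [1]. These trees led to the nearly-linear-time solvers of Spielman and Teng [21] and of Koutis et al. [16].

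The other matrices of factor width two have been handled by different means. Daitch and Spielman [10] and Ahmadinejad et al. [2] scale a real matrix to a diagonally-dominant one, in time that depends polylogarithmically on its condition number. Kyng et al. [17] solve complex and block diagonally-dominant systems by sparsified elimination. Fanuel and Bardenet [13] sparsify magnetic Laplacians by sampling cycle-rooted forests, and Jiang et al. [15] study graphs with gains through expander decompositions. For arbitrary entries we know of no earlier bound on the stretch of a single basis that improves on the volume bound.

We show that low-stretch bases exist for the entire class. The obstacle is that an edge with unequal entries has no length until the rows are scaled. The scaling that matters is the one in which the tree edges look like Laplacian edges. Thus the tree determines the metric in which it must have low stretch, and exchanging tree edges can change that metric by an exponential factor.

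We prove three bounds.

1. For arbitrary entries, every column can have expected stretch $(\log n)^{O(\log\log n)}$, and $\log^{O(1)}n$ when $p=1$ (Theorem 7.1). This is our main result. It is an existence theorem.
2. If the two nonzeros in each column have equal moduli, we match the graph bound of [1], in nearly-linear time (Corollary 4.3).
3. For arbitrary entries, average stretch $m^{o(1)}$ is attainable in $O(m\log m)$ operations (Theorem 8.2). The same algorithm gives a nearly-linear-time solver whose operation count does not depend on the condition number (Theorem 9.2). The solver needs the factor $U$.

Average stretch $\Omega(\log n)$ is unavoidable already for graphs [3]. With three nonzeros per column, linear systems are essentially as hard as general ones [11].

The paper is organized as follows. Section 2 lists the known results that we use. Section 3 assigns a cost to each column with respect to a forest, and Section 4 converts any forest into a basis whose stretch matches this cost. Section 5 shows how costs behave under contraction. Section 6 defines the *range* of a matrix and shows that one contraction reduces it by a fixed power. Section 7 derives the main theorem. Section 8 presents the fast construction, and Section 9 augments the bases and analyzes the solver.

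## 2. Background

This section defines stretch and states the tools that we need.

Throughout, $p\ge 1$ is fixed and implied constants may depend on $p$. The matrix $U\in\mathbb C^{n\times m}$ has columns $u_e$ with at most two nonzeros each. We ignore zero columns, and we assume $m,n\ge3$ in asymptotic bounds. Operation counts refer to exact arithmetic, with comparisons, rounding, roots, logarithms, and exponentials at unit cost.

**Definition 2.1.** A *basis* is a set $B$ of columns that is a basis of the column space of $U$. If $y=\sum_{f\in B}w_fu_f$, we write $\mathrm{cost}_B(y)=\sum_f|w_f|^p$. The *stretch* of column $e$ is $\mathrm{st}_B(e)=\mathrm{cost}_B(u_e)$.

Stretch does not change when rows are scaled. For a graph with edge lengths $\ell_e$ and entries $\pm\ell_e^{-1/p}$, it is the usual stretch $d_T(e)/\ell_e$, where $d_T(e)$ is the tree distance between the ends of $e$.

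The case $p=2$ controls preconditioning. The Cauchy–Schwarz inequality gives $u_eu_e^*\preceq \mathrm{st}_B(e)\,U_BU_B^*$, and summing gives the next lemma.

**Lemma 2.2** ([5, 7]). *Let $p=2$, $A=UU^*$, and $M=U_BU_B^*$. Then $M\preceq A\preceq\left(\sum_e\mathrm{st}_B(e)\right)M$.*

We use the following theorem on graphs. Its second part follows from the construction of Abraham and Neiman, which increases the radius by at most a constant factor, by the minimax argument of [3].

**Theorem 2.3** ([1, 3]). *Let $G$ be a connected multigraph with $n$ vertices, $m$ edges, and positive lengths $\ell_e$.*

(a) *A spanning tree with $\sum_e d_T(e)/\ell_e=O(m\log m\log\log m)$ can be found in $O(m\log m\log\log m)$ time.*

(b) *There is a random spanning tree whose radius is always $O(\mathrm{rad}\,G)$ and for which $\mathbb E\,d_T(e)=O(\ell_e\log^2n)$ for every edge $e$.*

We form clusters using the exponential shifts of Miller, Peng, and Xu.

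**Lemma 2.4** ([18, 19]). *Let $d_1,\dots,d_k$ be real and let $\xi_1,\dots,\xi_k$ be independent exponential variables of rate $\nu$. The probability that more than $j$ of the numbers $d_i-\xi_i$ lie within $\Delta$ of their minimum is at most $(1-\exp(-\nu\Delta))^j$.*

Augmentation relies on a standard consequence of the matrix Chernoff bound.

**Lemma 2.5** ([20, 22]). *There is a constant $C$ with the following property. Let $A=\sum_ev_ev_e^*$ have order at most $N$. Keep each term independently with probability $p_e\ge\min\{1,Cv_e^*A^+v_e\log N\}$ and divide it by $p_e$. With probability at least $1-N^{-2}$, the resulting sum lies between $A/2$ and $2A$.*

## 3. Edge Vectors and Forests

We view the rows of $U$ as vertices and write $\langle i\rangle$ for the $i$th unit vector, as in [5]. A column with two nonzeros is an *edge*, and a column with one is a *half-edge*. An *orientation* of a column is an expression

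$$u_e=\alpha\langle i\rangle+\beta\langle j\rangle=(\alpha+\beta)\langle i\rangle+\beta\,(\langle j\rangle-\langle i\rangle). \tag{3.1}$$

An edge has two orientations. A half-edge has one, with $j=i$ and $\beta=0$. Our forests always contain all the vertices.

**Definition 3.1.** Let $T$ be a forest. A *$T$-scaling* multiplies the rows of $U$ by nonzero numbers so that the two entries of every edge of $T$ sum to zero. If these entries are $\pm\alpha$, the *length* of the edge is $|\alpha|^{-p}$. We denote the resulting distance by $d_T$. It is infinite between different trees.

A $T$-scaling exists and is unique up to one factor per tree. In this scaling the tree path represents $\langle j\rangle-\langle i\rangle$ at cost $d_T(i,j)$. By (3.1), one additional column then represents $\langle i\rangle$, provided that $\alpha+\beta\ne0$. This suggests the following quantities.

**Definition 3.2.** Fix a $T$-scaling. For an oriented column with both ends in one tree, and for a vertex $v$, let

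$$\varphi_T(e)=\frac{1+|\beta|^pd_T(i,j)}{|\alpha+\beta|^p},\qquad \gamma_T(v)=\min_e\ \{d_T(v,i)+\varphi_T(e)\}.$$

The minimum is over the oriented columns in the tree of $v$, and may be infinite. For an edge $e$, let

$$\pi_T(e)=\min(|\alpha|,|\beta|)^p\,d_T(i,j),\qquad \psi_T(e)=\min\{\pi_T(e),\ |\alpha|^p\gamma_T(i)+|\beta|^p\gamma_T(j)\}.$$

For a half-edge, let $\pi_T(e)=\psi_T(e)=0$.

The numbers $\pi_T$ and $\psi_T$ do not depend on the choice of $T$-scaling. The cost $\psi_T$ is optimistic, since it lets every vertex choose its own additional column, whereas a basis can hold only one per tree.

## 4. From Forests to Bases

This section shows that a random basis attains the costs $\psi_T$ up to a constant factor. We split each tree so that different regions can use different additional columns. The partition is in the spirit of Gupta's [14].

Let $\Gamma\ge1$ be a constant, to be chosen below. Define $\varphi$ and $\gamma$ like $\varphi_T$ and $\gamma_T$, but with numerator $1+\Gamma|\beta|^pd_T(i,j)$. Then $\gamma_T\le\gamma\le\Gamma\gamma_T$. A vertex $i$ is a *source* if some column $e_i$, oriented with first end $i$, has $\varphi(e_i)=\gamma(i)<\infty$. We write $d=d_T$.

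**Lemma 4.1.** *A tree on which $\gamma$ is finite has a set $Z$ of sources and a random partition into subtrees, each containing exactly one member of $Z$, with the following properties.*

(a) *If $v$ is in the subtree of $z\in Z$, then $d(v,z)+\gamma(z)\le C_1\gamma(v)$, where $C_1$ is an absolute constant.*

(b) *Every vertex within distance $\gamma(z)/20$ of $z\in Z$ is in the subtree of $z$.*

(c) *If $d(i,j)\le\gamma(i)/2$, then $i$ and $j$ are separated with probability at most $20\,d(i,j)/\gamma(i)$.*

*Proof.* View the edges as intervals and extend $\gamma$ to their points by its defining formula. The function $\gamma$ is positive and 1-Lipschitz, and from every point it decreases at unit speed along the path to some source. Let $q(x,x')$ be the integral of $1/\gamma$ along the path from $x$ to $x'$. Then $|\ln\gamma(x)-\ln\gamma(x')|\le q(x,x')$ and $d(x,x')\le\gamma(x)(\exp q(x,x')-1)$.

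Let $Z$ be a maximal set of sources at mutual $q$-distance at least 1. Fix a root $o$ and choose $\zeta$ uniformly in $[0,1/10)$. Mark the points $x$ with $q(o,x)\in\zeta+\frac1{10}\mathbb Z$, except those within $q$-distance $1/10$ of $Z$. Delete the edges that contain marks, and call the remaining components *pieces*.

An unmarked path that avoids the protected balls has $q$-length at most $1/5$, since it rises once and descends once. The balls have diameter at most $1/5$ and are at least $4/5$ apart. Hence an unmarked path meets at most one ball and has $q$-length at most $3/5$. So a piece $X$ contains at most one member of $Z$. If $\gamma_X$ is the least value of $\gamma$ on its vertices, then its $d$-diameter is at most $\gamma_X$, and $\gamma\le2\gamma_X$ on $X$.

A *route* is a sequence of adjacent pieces that ends at the first piece meeting $Z$. Its weight is the sum of the numbers $\gamma_X$ and of the lengths of the deleted edges that it uses. We restore the edges of a forest of minimum-weight routes. This defines the partition.

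To prove (a), it suffices to find a route of weight $O(\gamma(v))$ from the piece of $v$. Walk from $v$ along a path on which $\gamma$ decreases at unit speed to a source, and then to a member of $Z$ within $q$-distance 1. The walk has length $O(\gamma(v))$. After $q$-length $t$ we have $\gamma\le\exp(2-t)\gamma(v)$, and each unit of $q$-length contains $O(1)$ marks. Thus the numbers $\gamma_X$ along the walk sum to $O(\gamma(v))$. None of these constants depends on $\Gamma$.

The path in (b) has $q$-length less than $1/10$, so it is unmarked. The path in (c) has $q$-length at most $2d(i,j)/\gamma(i)$, and the probability that it contains a mark is at most ten times its $q$-length. □

**Theorem 4.2.** *Let $T$ be a forest with $\psi_T(e)<\infty$ for all $e$. There is a random basis $B$ such that*

$$\mathbb E\,\mathrm{st}_B(e)=O(1+\psi_T(e))\quad\text{for every column } e.$$

*It can be sampled in $O(n+m\log m)$ operations, together with numbers $\tilde s_e\ge\mathrm{st}_B(e)$ that satisfy $\mathbb E\,\tilde s_e=O(1+\pi_T(e))$.*

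*Proof.* From a tree on which $\gamma$ is infinite, we take all the edges. From any other tree, we take the edges of the subtrees of Lemma 4.1 and the columns $e_z$ for $z\in Z$.

We claim that in a tree of the second kind, $B$ spans every $\langle v\rangle$ and

$$\mathrm{cost}_B(\langle v\rangle)=O(\gamma(v)). \tag{4.1}$$

Let $v$ be in the subtree of $z$, and write $e_z$ as $\alpha\langle z\rangle+\beta\langle j\rangle$. Then

$$\langle v\rangle=(\langle v\rangle-\langle z\rangle)+\frac{u_{e_z}}{\alpha+\beta}-\frac{\beta}{\alpha+\beta}(\langle j\rangle-\langle z\rangle).$$

By (a), the first two terms have representations of cost $O(\gamma(v))$. If $d(z,j)\le\gamma(z)/20$, so does the third, by (b). Otherwise both $\gamma(z)$ and $\gamma(j)$ are at most $21\,d(z,j)$, so

$$\left|\frac{\beta}{\alpha+\beta}\right|^p\max\{\gamma(z),\gamma(j)\}\le\frac{21\,\gamma(z)}{\Gamma}\le\frac{21\,C_1}{\Gamma}\,\gamma(v).$$

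Choose $\Gamma=21\cdot4^pC_1$. Then each normalized vector $\gamma(v)^{-1/p}\langle v\rangle$ is a combination of $B$ with coefficients of $p$-norm $O(1)$, plus a combination of normalized vectors whose coefficients have moduli summing to at most $1/2$. Repeated substitution gives a convergent geometric series, which proves the claim. The tree contributes at most as many columns as it has vertices, so these columns are independent.

In a tree with $\gamma=\infty$, every column has $\alpha+\beta=0$, so it is spanned with stretch $\pi_T(e)$. An edge between two trees has finite $\gamma$ at both ends, because $\psi_T(e)<\infty$. Hence $B$ is a basis.

By (4.1), $\mathrm{st}_B(e)=O(|\alpha|^p\gamma_T(i)+|\beta|^p\gamma_T(j))$. It remains to compare the stretch with $\pi_T(e)$ for a column inside a tree with finite $\gamma$. Orient it so that $|\beta|\le|\alpha|$. The first term on the right of (3.1) has cost

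$$O(|\alpha+\beta|^p\gamma(i))=O(1+\pi_T(e)),$$

because $\gamma(i)\le\varphi(e)$. The second has cost $O(|\beta|^pd')$, where $d'=d(i,j)$ if $i$ and $j$ share a subtree and $d'=d(i,j)+\gamma(i)+\gamma(j)$ otherwise. If $d(i,j)>\gamma(i)/2$, then always $d'=O(d(i,j))$. If not, (c) gives $\mathbb E\,d'=O(d(i,j))$. We take $\tilde s_e$ to be a suitable constant times $1+|\beta|^pd'$.

Two passes over each tree compute $\gamma$. On an edge $\gamma$ is the minimum of two linear functions, so $q$ has a closed form. The set $Z$ is found greedily using a centroid decomposition, the routes by Dijkstra's algorithm, and the tree distances by common-ancestor queries. □

When the two entries of every edge have equal moduli, a $T$-scaling can use factors of modulus one. The lengths then do not depend on $T$, and $\pi_T$ is ordinary graph stretch. Theorem 2.3(a) gives the following.

**Corollary 4.3.** *If the two nonzeros of every edge have equal moduli, a random basis with expected total stretch $O(m\log m\log\log m)$ can be found in $O(m\log m\log\log m)$ operations.*

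This covers every Hermitian diagonally-dominant matrix with nonnegative diagonal, with one edge per offdiagonal pair and one half-edge per nonzero row-weight. Putting all the half-edges back into the preconditioner preserves the row-weights, as in [5], and keeps the bound of Lemma 2.2.

## 5. Contracting a Forest

For general entries we build the forest in stages, contracting what has been built so far.

**Definition 5.1.** Let $F$ be a forest, whose trees we call *clusters*. Fix an $F$-scaling, and for each cluster $X$ a number $D_X$ at least its $d_F$-diameter. An edge $\alpha\langle i\rangle+\beta\langle j\rangle$ with $i\in X$ and $j\in Y\ne X$ is *cut*. All other columns are *internal*. Let

$$\sigma_e=|\alpha|^pD_X+|\beta|^pD_Y\ \text{ if $e$ is cut},\qquad \sigma_e=\pi_F(e)\ \text{ if $e$ is internal}.$$

The *contraction* $U'$ is obtained by summing the scaled rows of each cluster and dividing column $e$ by $(1+\sigma_e)^{1/p}$.

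Cut edges remain edges. An internal column becomes a half-edge with entry $(\alpha+\beta)/(1+\sigma_e)^{1/p}$, or vanishes.

**Lemma 5.2.** *Let $T'$ be a forest of $U'$ and let $T=F\cup T'$. Then $\psi_T(e)\le\sigma_e$ if $e$ is internal, and $1+\psi_T(e)\le(1+\sigma_e)(1+\psi_{T'}(e))$ if $e$ is cut.*

*Proof.* The first claim holds because $\pi_T(e)=\pi_F(e)$.

Apply the factors of a $T'$-scaling to the rows of the clusters. This gives a $T$-scaling of $U$. We rescale each $D_X$ along with the distances in $X$, so that the numbers $\sigma_e$ do not change. An edge $f\in T'$ between $X$ and $Y$, of length $\ell_f$ in $U$, has length $(1+\sigma_f)\ell_f=\ell_f+D_X+D_Y$ in $U'$. Hence

$$d_T(v,w)\le d_{T'}(X,Y)\quad\text{for } v\in X,\ w\in Y,\ X\ne Y.$$

It follows that $\pi_T(e)\le(1+\sigma_e)\pi_{T'}(e)$ for a cut edge, and that $\varphi_T(f)\le\varphi_{T'}(f)$ for an oriented cut edge $f$. If $f$ is internal and oriented with $|\beta|\le|\alpha|$, then $\varphi_T(f)=(1+\sigma_f)/|\alpha+\beta|^p=\varphi_{T'}(f)$. Therefore $\gamma_T(v)\le\gamma_{T'}(X)+D_X$ for $v\in X$.

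So the second term in the definition of $\psi_T(e)$ is at most $\sigma_e$ plus $(1+\sigma_e)$ times the second term in $\psi_{T'}(e)$. □

## 6. The Range of a Matrix

Each contraction will lose a polylogarithmic factor, so we can afford only a few. This section defines a measure of progress that decreases very quickly.

We assume in this section that every vertex carries a half-edge, a property that contraction preserves. Let $c(e,v)=|U_{ve}|^p$.

**Definition 6.1.** Let $0\le\theta\le1$. A function $y\ge0$ on the vertices is *$\theta$-feasible* if, for every column $e$ and every end $v$ of $e$,

$$y(v)c(e,v)\le1+(1+\theta)\,y(w)c(e,w). \tag{6.1}$$

Here $w$ is the other end, and for a half-edge the last term is zero. The *range* $\rho_\theta(U)$ is the largest value of $y(v)c(e,v)$ over all $\theta$-feasible $y$ and all $e$ and $v$.

The feasible set is compact and closed under pointwise maxima, so it has a greatest element (compare [9]). This element is positive, since small constants are feasible. At each vertex $v$ it makes some inequality (6.1) an equality, since otherwise we could increase its value at $v$. We call the corresponding column *tight at $v$*. In particular, $\rho_\theta(U)\ge1$. If we also impose a positive upper bound on $y$, the same statements about the greatest element hold, except that a vertex may attain the bound instead of having a tight column.

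A small range gives a good forest directly.

**Lemma 6.2.** *If $\theta>0$, there is a forest $T$ with $\psi_T(e)=O(\theta^{-p}\rho_\theta(U))$ for all $e$.*

*Proof.* Let $s$ be the greatest $\theta$-feasible function, and let each vertex pick a tight column. No column is tight at both ends. So each component of the picked columns contains exactly one half-edge or exactly one cycle. We remove the half-edge or one edge of the cycle, and call the vertex $o$ that picked it the root. What remains is $T$.

Let $\tau(v)$ be the $p$th power of the modulus of the factor of row $v$ in a $T$-scaling, and let $h=s/\tau$. If $v$ picked a tree edge of length $\ell$ to $w$, tightness says that $h(v)=\ell+(1+\theta)h(w)$. Hence $h(v)\ge d_T(v,o)+h(o)$.

For the column $\alpha\langle o\rangle+\beta\langle j\rangle$ picked by the root, tightness says that $|\alpha|^ph(o)=1+(1+\theta)|\beta|^ph(j)$. Thus $1+|\beta|^pd_T(o,j)\le|\alpha|^ph(o)$ and $|\beta|^p\le|\alpha|^p/(1+\theta)$. The latter gives $|\alpha+\beta|=\Omega(\theta|\alpha|)$, so this column has $\varphi_T=O(\theta^{-p}h(o))$. Therefore $\gamma_T(v)=O(\theta^{-p}h(v))$.

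The $p$th power of the modulus of a scaled entry is $\tau(v)c(e,v)$, and $\tau(v)c(e,v)h(v)\le\rho_\theta(U)$. The bound on $\psi_T$ follows. □

The next lemma is the core of the paper. Let $n$ be an upper bound on the number of rows, larger than a suitable constant, and let $\Lambda=\ln n$.

**Lemma 6.3.** *Let $0<\theta\le\Lambda^{-6}$, and let $H$ be either $n^2$ or $\rho_\theta(U)^{1/p}$. There is a random contraction $U'$ such that $\mathbb E\,\sigma_e=O(\Lambda^2)$ for every column, and always*

$$\rho_{\theta/2}(U')=O(\theta^{-p-1}H^{p-1}).$$

We describe the construction first, and then prove the lemma using two technical lemmas.

**The metric.** We define $g$, $\eta$, and $s$ as follows.

- If $H=n^2$, let $g=+\infty$ and $\eta=n^{-2}$.
- Otherwise, let $g$ be the greatest $\theta$-feasible function and let $\eta=0$.
- In both cases, let $s$ be the greatest $\eta$-feasible function with $s\le g/H^{p-1}$.

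Put $a(e,v)=s(v)c(e,v)$, and let $a_e$ be its maximum over the ends of $e$. For an edge $e$ traversed from $v$ to $w$, define

$$\ell_e=1/a_e,\qquad \lambda_e=\ell_e+\eta,\qquad \omega=\ln\frac{a(e,v)}{a(e,w)}.$$

We extend $\ell$, $\lambda$, and the *drift* $\omega$ additively to walks. Distances and balls in this section refer to $\ell$. In both cases $\lambda_e\ge1/H$. In the second case this holds because $a_e\le\rho_\theta(U)/H^{p-1}=H$. If $\ell_e\le1/4$, then (6.1) gives

$$|\omega|\le2\lambda_e,\qquad a(e,v)\ge a_e/2,\qquad\text{and}\quad\omega\ge\lambda_e/2\ \text{ if $e$ is tight at $v$}. \tag{6.2}$$

**The clusters.** Let $r=\Lambda^{-3}$. A vertex $v$ is an *anchor* if the ball of radius $4r$ around it contains a closed walk with $\lambda\le1/4$ and $|\omega|\ge r/10$. Choose a maximal set of anchors at mutual distance more than $20r$. Call them *protected*, and fix one such closed walk for each.

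Give every vertex $x$ an independent exponential shift $\xi_x$ of rate $\nu=10\Lambda/r$. Let $b_x=6r$ if $x$ is protected and $b_x=0$ otherwise. Each vertex $u$ joins the cluster of the center $x$ that minimizes $\mathrm{dist}(u,x)-b_x-\xi_x$. A cluster contains the shortest paths from its vertices to its center.

By Lemma 2.4, an edge is cut with probability at most $2\nu\ell_e$. By the same lemma, with probability at least $1/2$ all shifts are at most $r$ and every ball of radius $1/(2\nu)$ meets at most $\lceil10\Lambda\rceil$ clusters. We condition on this event. Then:

(P1) A cluster has radius at most $7r$ if its center is protected, and at most $r$ otherwise.

(P2) The ball of radius $4r$ around a protected anchor lies in its cluster. Indeed, on this ball the anchor has value at most $-2r$, and every other center has value at least $-r$.

(P3) A walk of length at most $30r$ meets $O(\Lambda^2)$ clusters, since $O(\Lambda)$ balls of radius $1/(2\nu)$ cover its vertices.

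**The forest.** In each cluster we draw a tree by Theorem 2.3(b), with lengths $\ell$. These trees form $F$. For an internal edge $e$, let $\delta_e$ be the $\ell$-length of the tree path between its ends. In the cluster of a protected anchor, we condition on the event that the sum of $\delta_f$ over its closed walk is at most twice its expectation. Thus:

(P4) The sum of $\lambda_f+\delta_f$ over the closed walk of a protected anchor is $O(\Lambda^2)$.

Each conditioning at most doubles an expectation.

A path in $F$ has $\ell$-length $O(r)$ and fewer than $n$ edges. So its $\lambda$-length and its drift are $O(r)$ in absolute value. Let $\tau(v)$ be the $p$th power of the modulus of the factor of row $v$ in an $F$-scaling. Along an edge of $F$, the function $\ln(\tau/s)$ increases by $\omega$. We can therefore choose the scaling so that $s/2\le\tau\le2s$, and take all $D_X$ equal to one number $D=\Theta(r)$.

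A cut edge then has $\sigma_e=\Theta(ra_e)$, and an internal edge has $\sigma_e=O(\delta_ea_e)$. Hence, for every column,

$$\mathbb E\,\sigma_e=O(\nu r+\Lambda^2)=O(\Lambda^2)\qquad\text{and}\qquad\sigma_e\le a_e. \tag{6.3}$$

It remains to bound the range. Let $y'$ be $(\theta/2)$-feasible for $U'$. For $v$ in the cluster $X$, put

$$y(v)=y'(X)\tau(v),\qquad z(v)=y(v)/s(v).$$

The first technical lemma says that a large value of $y(u)c(e,u)$ cannot drop across a column.

**Lemma 6.4.** *Suppose that $e$ is a half-edge at $u$, or an edge from $u$ to $w$ with $y(w)c(e,w)\le y(u)c(e,u)/(1+\theta)$. Then $y(u)c(e,u)\le C_2\theta^{-p}(1+\sigma_e)$, where $C_2$ is a constant.*

*Proof.* Let $Y=y(u)c(e,u)$, which we may assume is positive. If $e$ is cut, feasibility gives $Y\le1+\sigma_e+(1+\theta/2)Y/(1+\theta)$, so $Y\le4(1+\sigma_e)/\theta$.

If $e$ is internal to $X$, with scaled entry $\alpha$ at $u$, then $Y=y'(X)|\alpha|^p$ and $|\beta|^p\le|\alpha|^p/(1+\theta)$. So $|\alpha+\beta|=\Omega(\theta|\alpha|)$. Feasibility for the resulting half-edge says that $y'(X)|\alpha+\beta|^p\le1+\sigma_e$. □

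We can shortcut any walk into a *detour* with the same ends. From the current vertex, follow $F$ to the last vertex of the walk in the current cluster, take the next edge of the walk, and repeat.

**Lemma 6.5.** *Let $W$ be the detour of a walk of length at most $30r$ from $v$ to $u$. Then $\lambda(W)=O(1/\Lambda)$. If $z(v)>8C_2\theta^{-p}$, then*

$$z(u)\ge z(v)\exp(\omega(W)-r/10)\ge z(v)/2.$$

*Proof.* By (P3), $W$ consists of $O(\Lambda^2)$ paths in $F$ and $O(\Lambda^2)$ cut edges of the original walk. So $\lambda(W)=O(\Lambda^2r)=O(1/\Lambda)$. By (6.2), every initial part of $W$ has drift $O(1/\Lambda)$ in absolute value.

Along an edge of $F$, $\ln z$ increases by exactly $\omega$. Consider a cut edge $e$ that leaves a vertex $x$ with $z(x)>4C_2\theta^{-p}$. We have $1+\sigma_e\le2a_e\le4a(e,x)$, so the conclusion of Lemma 6.4 fails at $x$. Hence its hypothesis fails, which means that $\ln z$ increases by at least $\omega-\theta$ along $e$.

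The total loss is $O(\theta\Lambda^2)\le r/10$. By induction along $W$, the value of $z$ stays above $z(v)/2$, so the argument applies to every cut edge. □

We can now prove Lemma 6.3.

*Proof of Lemma 6.3.* Let $G=\min\{g,\,4H^{p-1}s\}$, and let $\mu$ be the maximum of $y/G$, attained at $v$. We show that $\mu=O(\theta^{-p})$.

This suffices. It gives $z=O(\theta^{-p}H^{p-1})$ everywhere. The product of $y'$ with the $p$th power of the modulus of an entry of $U'$ is at most 1 for a half-edge. For an end $u$ of a cut edge it is $z(u)a(e,u)/(1+\sigma_e)=O(z(u)/r)$, and $1/r\le1/\theta$.

We may assume that $\mu>8C_2\theta^{-p}$. There are three cases.

*Case 1: $G(v)=g(v)$.* Let $e$ be tight at $v$ for $g$, and put $Q=g(v)c(e,v)\ge1$. Then $y(v)c(e,v)=\mu Q$. At the other end $w$, if there is one,

$$y(w)c(e,w)\le\mu g(w)c(e,w)\le\mu Q/(1+\theta).$$

Also $\sigma_e\le a_e\le Q$, since $s\le g$. Lemma 6.4 gives $\mu\le2C_2\theta^{-p}$, contrary to our assumption.

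In the other two cases $G(v)=4H^{p-1}s(v)$. Then $z(v)=4H^{p-1}\mu$ is the maximum of $z$, and Lemma 6.5 applies at $v$.

*Case 2: some protected anchor is within distance $20r$ of $v$.* By (P2), the edges of its closed walk are internal. For such an edge $f$, traversed from $x$ to $x'$, let

$$\Delta_f=\ln\frac{\tau(x)c(f,x)}{\tau(x')c(f,x')}.$$

The scaling factors cancel around a closed walk, so the $\Delta_f$ sum to its drift, which is at least $r/10$ in absolute value. By (P4), some edge $f$ satisfies

$$|\Delta_f|\ge\Omega(r/\Lambda^2)\,L\ge\theta L,\qquad\text{where } L=\lambda_f+\delta_f\in[1/H,\,1].$$

Orient $f$ so that $|\beta|\le|\alpha|$, with first end $i$. Then $|\alpha+\beta|=\Omega(\theta L|\alpha|)$. Feasibility for the half-edge that $f$ becomes gives

$$z(i)\,a(f,i)\,(\theta L)^p=O(1+\sigma_f)=O(La_f).$$

By (6.2), $z(i)=O(\theta^{-p}L^{1-p})=O(\theta^{-p}H^{p-1})$. The vertex $i$ is within distance $24r$ of $v$, so $z(v)\le2z(i)$ by Lemma 6.5. Hence $\mu=O(\theta^{-p})$.

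*Case 3: no protected anchor is within distance $20r$ of $v$.* Then $v$ is not an anchor, by maximality.

Every vertex $u$ within distance $2r$ of $v$ has a tight column for $s$. Otherwise $g(u)=H^{p-1}s(u)$, and Lemma 6.5 would give $y(u)/G(u)\ge z(u)/H^{p-1}\ge2\mu$.

Starting at $v$, follow tight columns. Stop when the $\lambda$-length of the walk reaches $r$, or when the next column has $a_e<1/r$. A tight half-edge has $a_e=1$, so it stops the walk. Since $\lambda_e\ge1/H$, we obtain a finite walk $S$, of length less than $2r$, ending at some vertex $u$. By (6.2), $\omega(S)\ge\lambda(S)/2$.

By (P1), the clusters that $S$ meets have unprotected centers, so they lie within distance $4r$ of $v$. The walk $S$ and the reverse of its detour $W$ form a closed walk in this ball with $\lambda\le1/4$. Since $v$ is not an anchor, $\omega(W)\ge\omega(S)-r/10$. Lemma 6.5 gives

$$z(u)\ge z(v)\exp(\lambda(S)/2-r/5).$$

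Since $z(v)$ is the maximum of $z$, we have $\lambda(S)<r$. So the tight column $e$ at $u$ has $1\le a_e=a(e,u)<1/r$. If it has another end $w$, then $a(e,w)\le a_e-1\le(1-r)a_e$. Therefore

$$z(w)a(e,w)\le(1-r)z(v)a_e\le\exp(-4r/5)\,z(u)a_e\le z(u)a_e/(1+\theta).$$

Lemma 6.4 and (6.3) give $z(u)\le2C_2\theta^{-p}$. This contradicts $z(u)\ge z(v)/2$ and our assumption on $\mu$. □

## 7. The Condition Number of Low-Stretch-Basis Preconditioners

We now combine the previous three sections.

**Theorem 7.1.** *Fix $p\ge1$. Every complex matrix with $n$ rows and at most two nonzeros per column has a random basis $B$ such that, for every column $e$,*

$$\mathbb E\,\mathrm{st}_B(e)\le(\log n)^{O(\log\log n)}.$$

*For $p=1$ the bound is $\log^{O(1)}n$.*

*Proof.* We may increase $n$ to the constant that Section 6 requires. By Theorem 4.2, it suffices to find a random forest with the stated bound on $\mathbb E\,\psi_T(e)$.

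Assume first that every vertex carries a half-edge. Let $k=1$ if $p=1$, and $k=1+\lceil p\ln\Lambda\rceil$ otherwise. For $0\le j\le k$, let $\theta_j=2^{-j}\Lambda^{-6}$, so that $1/\theta_j=\Lambda^{O(1)}$.

Starting from $U_0=U$, obtain $U_{j+1}$ from $U_j$ by Lemma 6.3 with $\theta=\theta_j$. We use $H=n^2$ in the first step and the other choice of $H$ afterwards. The ranges $\rho_j=\rho_{\theta_j}(U_j)$ satisfy

$$\rho_1\le\Lambda^{O(1)}n^{2(p-1)},\qquad \rho_{j+1}\le\Lambda^{O(1)}\rho_j^{\,1-1/p}.$$

Hence $\rho_k\le\Lambda^{O(1)}$, and Lemma 6.2 gives a forest of $U_k$ with $\psi\le\Lambda^{O(1)}$.

We lift this forest one level at a time. The bound for $U_{j+1}$ holds conditionally on every outcome of the contraction of $U_j$. So by Lemma 5.2, each level multiplies the bound on $\mathbb E(1+\psi)$ by $O(\Lambda^2)$. The final bound is $\Lambda^{O(k)}$.

For a general $U$, append a half-edge $\varepsilon\langle v\rangle$ at every vertex. This changes neither the set of forests nor their scalings. For each forest and each original column, the new cost increases to $\psi_T(e)$ as $\varepsilon$ decreases to zero. There are finitely many forests, so the distributions obtained above have a limit point as $\varepsilon\to0$. By monotone convergence, this limit satisfies the same bound for $U$. In particular, it is supported on forests whose costs are all finite. □

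With $p=2$, Lemma 2.2 gives the preconditioner.

**Corollary 7.2.** *If $U$ is $n$-by-$m$ with at most two nonzeros per column, then it has a basis $B$ for which the pencil $(UU^*,U_BU_B^*)$ has condition number at most $m(\log n)^{O(\log\log n)}$.*

For $p=1$, cost is a norm. So the triangle inequality gives $\mathbb E\,\mathrm{cost}_B(Ux)\le\|x\|_1\log^{O(1)}n$ for every $x$. In other words, one random basis routes each feasible demand in an undirected network with gains at an expected cost within a polylogarithmic factor of the optimum.

## 8. An Efficient Algorithm for Constructing Low-Stretch Bases

This section gives a fast construction with a weaker bound. It adapts the hierarchical ball growing of Alon et al. [3] so that the tree grows from a single root. The scaling of a vertex is then known as soon as the vertex is reached. We treat each connected component separately.

Let $x\ge2$ be an integer, let $N=\lceil1+3x\ln(2m)\rceil$, and let $K=2N+2$.

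When the tree reaches a vertex $v$, we scale its row as Definition 3.1 requires. Each edge from $v$ to an unreached vertex becomes *owned* by $v$. If its scaled entry at $v$ is $\alpha$, its *class* is the integer $j(e)$ with $K^{j(e)-1}<|\alpha|^{-p}\le K^{j(e)}$. The edge is *open* until its other end is reached.

An owned edge is *active at level $k$* if $k=j(e)$, or if $k>j(e)$ and the edge is open when the level-$(k-1)$ call containing its owner returns. Its *weight* at that level is $x^{k-j(e)}$. We regard a call that returns immediately as containing trivial calls at all lower levels.

**Algorithm 1.** Growing a subtree at level $k$ from a newly reached vertex $v$.

```
Grow(vertex v, level k)
  if (v owns no edge of class at most k) return {v}
  X ← Grow(v, k−1)
  loop
    E ← the edges owned in X that are active at level k
    O ← the open edges in E
    if (weight(O) ≤ weight(E)/(2x)) return X
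    foreach (e in O)
      if (e is still open)
        add e to T and reach its other end u
        X ← X ∪ Grow(u, k−1)
```

Calls at the root with increasing $k$ extend one another. We increase $k$ until no edge is open.

**Lemma 8.1.** *The algorithm builds a spanning tree $T$ in $O(m\log m)$ operations. There are integers $h_e\ge0$ such that*

$$\sum_ex^{h_e}\le2m\qquad\text{and}\qquad\pi_T(e)\le2K^{h_e+2}\ \text{ for every edge } e.$$

*Proof.* At any moment, let $S$ be the total weight of all pairs $(e,k)$ for which $e$ has become active at level $k$. The pairs with $k=j(e)$ contribute at most $m$. Every other pair comes from an edge left open by a returning call. By the stopping rule, the edges left open by a call have at most half of that call's weight when they are counted at the next level. Hence $S\le m+S/2$, so $S\le2m$.

In particular, each edge is active at finitely many levels, so the process ends with a spanning tree. Let $j(e)+h_e$ be the last level at which $e$ is active. The first inequality follows.

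An iteration that does not return closes all the edges of $O$. So the weight of the closed edges in $E$ is at least 1 after the first such iteration, and grows by a factor of at least $1+1/(2x)$ in each later one. There are therefore at most $N$ such iterations. The maximum $d_T$-radius $R_k$ of a level-$k$ subtree satisfies

$$R_k\le R_{k-1}+N(K^k+R_{k-1}).$$

Trivial calls have radius zero, so $R_k\le K^{k+1}$ by induction.

Let $k=j(e)+h_e$. The edge $e$ is closed when the level-$k$ call containing its owner returns, so both of its ends were reached within that call. Their distance is at most $2K^{k+1}$. Since $|\alpha|^p<K^{1-j(e)}$ at the owner, we have $\pi_T(e)\le2K^{h_e+2}$. Notice that the entry at the other end plays no role.

For the implementation, each subtree keeps its open active edges in a list and its edges of higher class in a mergeable heap. When the list is empty, we skip to the least class in the heap or to the requested level, whichever is smaller. Each active pair $(e,k)$ is handled $O(1)$ times, and there are at most $S\le2m$ pairs. There are $O(m)$ heap operations. □

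**Theorem 8.2.** *For any matrix with $m$ columns and at most two nonzeros per column, a random basis with expected total stretch $m\exp(O(\sqrt{\log m\log\log m}))$ can be found in $O(m\log m)$ operations.*

*Proof.* By Lemma 8.1, $h_e\le\log_x(2m)$, and so $\sum_e\pi_T(e)\le4mK^2(K/x)^{\log_x(2m)}$. Here $K/x=O(\log m)$. Choose $\log x=\Theta(\sqrt{\log m\log\log m})$ and apply Theorem 4.2. □

## 9. Augmented Low-Stretch Bases

We now set $p=2$ and add columns to the basis. We follow the sampling strategy of Koutis, Miller, and Peng [16].

Suppose that we have a basis $B$, bounds $\tilde s_e\ge\mathrm{st}_B(e)$, and a number $\kappa\ge1$. The matrix

$$\bar A=\kappa\,U_BU_B^*+\sum_{e\notin B}u_eu_e^*$$

lies between $A$ and $\kappa A$, and $u_e^*\bar A^+u_e\le\tilde s_e/\kappa$. We keep the basis, and sample each other column with probability

$$p_e=\min\{1,\ C\tilde s_e\kappa^{-1}\log m\}. \tag{9.1}$$

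By Lemma 2.5, the resulting matrix $M$ satisfies $A/2\preceq M\preceq2\kappa A$ with probability at least $1-m^{-2}$. Applying this to the basis of Theorem 7.1 gives the following.

**Theorem 9.1.** *Let $U$ be $n$-by-$m$ with at most two nonzeros per column, and let $1\le t\le m$. Then $UU^*$ has a preconditioner formed from a basis and at most $t$ more columns, suitably rescaled, with condition number at most $(m/t)\log m\,(\log n)^{O(\log\log n)}$.*

For comparison, the construction in [5] gives condition number $O(n^2/t)$ with $O(t)$ additional edges, for real diagonally-dominant matrices with a bounded number of nonzeros per row.

Finally, we bound the total work needed to solve a linear system. As in [8], a fractional power of the stretch suffices.

**Theorem 9.2.** *Suppose that we are given a matrix $U\in\mathbb C^{n\times m}$ of full row rank with at most two nonzeros per column, a vector $b$, and $0<\epsilon\le1/2$. Let $A=UU^*$. A randomized algorithm uses $O(m\log^{14}m\,\log(1/\epsilon))$ operations in expectation and, with probability at least $1-1/m$, finds $\tilde x$ with*

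$$\|\tilde x-A^{-1}b\|_A\le\epsilon\,\|A^{-1}b\|_A.$$

*Proof.* The algorithm is recursive. At all levels, including in (9.1), we use $L=\log m$ for the original $m$. Consider a level with $m_1$ columns.

Run Algorithm 1 with $x=\Theta(L^2)$ large enough that $K\le x^{3/2}$, and apply Theorem 4.2. By Jensen's inequality and Lemma 8.1,

$$\mathbb E\sum_e\tilde s_e^{\,2/3}=O(x^2m_1)=O(m_1L^4).$$

Since $\min\{1,u\}\le u^{2/3}$, the expected number of sampled columns is $O(m_1L^{14/3}\kappa^{-2/3})$. We repeat the random choices until the actual number $t$ is at most twice this bound. This at most doubles the failure probability.

Next we partially factor $M$. As long as some row of its factor has at most two nonzeros, we eliminate that row. If the row has one nonzero, the Schur complement simply loses that column. If it has entries $a$ and $a'$ in columns $u$ and $u'$, the Schur complement replaces these columns by

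$$\frac{a'u-au'}{\sqrt{|a|^2+|a'|^2}},$$

which again has at most two nonzeros. Each step costs $O(1)$.

At the end we have a matrix of full row rank with $n_2$ rows and $m_2\le n_2+t$ columns. Every row has at least three nonzeros, so $3n_2\le2m_2$. Hence $m_2\le3t$.

Suppose that the recursive call applies a fixed Hermitian operator within a factor 2 of the inverse of the remaining Schur complement. Together with the partial factorization, it preconditions the current matrix with condition number $O(\kappa)$. Then $O(\sqrt\kappa)$ Chebyshev iterations give a fixed Hermitian operator within a factor 2 of the current inverse, as in [21]. The work to apply it satisfies

$$W(m_1)\le C_3\sqrt\kappa\,(m_1+W(m_2)),$$

for a constant $C_3\ge1$.

If $\kappa$ is a sufficiently large constant times $L^{28}$, then $m_2\le m_1/(2C_3\sqrt\kappa)$. Hence $W(m)=O(m\sqrt\kappa)=O(mL^{14})$. The construction takes $O(m\log m)$ expected operations over all levels, and each level fails with probability at most $2m^{-2}$. Finally, $O(\log(1/\epsilon))$ outer iterations give the required accuracy. □

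## 10. Conclusions

This paper shows that low-stretch bases exist for every matrix with at most two nonzeros per column, whatever the magnitudes, signs, and phases of its entries. For this class, the factor $n$ in the condition-number bound for maximum-weight bases can be replaced by $(\log n)^{O(\log\log n)}$. When the factor is given, the associated linear systems can be solved in a nearly-linear number of operations that does not depend on the entries.

Several questions remain. We have a polylogarithmic bound on the stretch when $p=1$ and when the two entries of each edge have equal moduli, but not in general. We do not know whether the bound of Theorem 7.1 can be attained in nearly-linear time. We have not analyzed rounding errors or implemented the algorithms.
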